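\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\artanh}{artanh}

\title[Optimal rates for stochastic approximation]{Optimal rates for stochastic approximation in convex multiobjective optimization}
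\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Pareto optimum point of convex functions $f_1,\dots,f_N$ on a Banach space $X$ that corresponds to weights $t_1,\dots,t_N$, and approximate it by minimizing the average of $n$ functions drawn with these probabilities. De Bernardi, Miglierina, Molho and Somaglia proved that the mean error tends to $0$, uniformly in the weights, when $X$ is uniformly convex and the functions are differentiable and have the small diameter property. We remove the first two assumptions, replace the third by a condition that is also necessary, and determine the worst-case error in terms of $n$, $N$, an arbitrary modulus of convexity, and the type of $X^*$. In infinite dimensions our upper and lower bounds agree up to constants whenever the supremum of the types of $X^*$ is attained, and up to a factor $\min\{n,N\}^{o(1)}$ in general. The lower bound applies to every method based on $n$ draws. The main tool is a martingale of weights that reveals the sample in blocks of a suitable size.
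\end{abstract}

\maketitle

\section{Introduction}

Our purpose is to find the best error estimate in the approximation theorem of De Bernardi, Miglierina, Molho and Somaglia \cite[Theorem~4.4]{DMMS}, which extends a result of Beauzamy and Enflo \cite{BE}. Both theorems say that a Pareto optimum of many convex functions can be computed approximately from a few of them, chosen at random.

Let $f_1,\dots,f_N$ be continuous convex functions on a Banach space $X$. A point is a Pareto optimum point if, starting from it, no $f_i$ can be decreased without increasing another one. Suppose that each convex combination $u_t=\sum_i t_if_i$ has a unique minimum point $\phi(t)$. Then the points $\phi(t)$ are exactly the Pareto optimum points. Draw $n$ indices independently with probabilities $t_1,\dots,t_N$ and let $\hat t$ be the vector of their frequencies. The point $\phi(\hat t)$ minimizes the average of the functions drawn, and we want to estimate $\E\|\phi(\hat t)-\phi(t)\|$ uniformly in $t$.

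In \cite{BE} and \cite{DMMS} the space is uniformly convex and the functions are G\^ateaux differentiable. The first paper obtains a bound $Kn^{-\gamma}$ for functions with a modulus of convexity of power type. The second assumes only the small diameter property, deduces that the functions have a common modulus of convexity $\delta$ on the closed convex hull $\M_1$ of the Pareto set, and obtains the bound
\begin{equation}\label{eq:old}
\diam(\M_1)\,n^{\frac{1-p}{2p}}+\eta\bigl(Cn^{\frac{1-p}{2p}}\bigr).
\end{equation}
Here $\eta$ is the inverse of $r\mapsto\delta(r)/r$, and $p>1$ is a type of $X^*$.

The same procedure is studied in learning theory and stochastic programming, where dimension-free bounds are obtained from the stability of $\phi(\hat t)$ under the replacement of one draw. This method comes from \cite{BoEl,SSSS}; see also \cite{LT} for strongly convex problems and \cite{LLNT,VMR} for moduli of power type. Lower bounds are known for first-order methods under power growth in Euclidean spaces \cite{RS}, and for the error in the objective value of linear problems on $\ell_p$-balls \cite{VMR}. We are not aware of earlier matching bounds for general moduli or general spaces.

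Normalize the functions to be $1$-Lipschitz on $\M_1$, and put $\Psi(\alpha)=\alpha\eta(\alpha)$ and $m=\min\{n,N\}$. Our main result, Theorem~\ref{t:main}, identifies the error as
\begin{equation}\label{eq:new}
\delta^{-1}\left(\min_{1\leq k\leq m}\ \frac mk\,\Psi\Bigl(\frac{k^{1/p}}{\sqrt{mn}}\Bigr)\right).
\end{equation}
Up to a constant, this is an upper bound whenever $X^*$ has type $p\in[1,2]$. The value $p=1$ covers every Banach space, and no differentiability is needed. If $X$ is infinite-dimensional and $p$ is the supremum of the types of $X^*$, then \eqref{eq:new} is also a worst-case lower bound, for every modulus and every way of using the $n$ draws. When $N\geq4n$, even the best choice of $n$ functions and of their weights does no better in the worst case.

For $m=n$, the value $k=1$ in \eqref{eq:new} corresponds to the stability argument, and $k=n$ to a sharpened form of the argument of \cite{BE,DMMS}. Both can miss the true order by a power of $n$ (Example~\ref{e:blocks}). The formula also gives the optimal exponent $\gamma$ for moduli of power type in every infinite-dimensional space (Corollary~\ref{c:power}).

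Section~\ref{s:prelim} collects the preliminaries. In Section~\ref{s:argmin} we introduce our hypothesis, show that it is equivalent to the continuity of $\phi$, and construct the extremal families. Section~\ref{s:approx} contains the main theorem and its consequences. There we also show that, for uniformly convex functions, $m$ can be lowered to the dimension of $\M_1$ (Theorem~\ref{t:dim}).

\section{Notation and preliminaries}\label{s:prelim}

We first fix the geometrical tools and then the optimization problem. Throughout, $X$ is a nontrivial real Banach space, $p'$ is the exponent conjugate to $p$, and $\epsilon_1,\epsilon_2,\dots$ are independent random signs, independent of all other variables.

\subsection{Type and moduli}

The space $X^*$ has \emph{type} $p\in[1,2]$ with constant $T$ if
\[
\Bigl(\E\Bigl\|\sum_i\epsilon_iz_i\Bigr\|^2\Bigr)^{1/2}\leq T\Bigl(\sum_i\|z_i\|^p\Bigr)^{1/p}
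\]
for all finite sequences in $X^*$. Necessarily $T\geq1$, and type $1$ always holds with $T=1$. We denote by $p_*$ the supremum of the types of $X^*$. If $|I|\leq k$ and $R_i$, $i\in I$, are independent symmetric real variables, the definition and H\"older's inequality give
\begin{equation}\label{eq:type}
\E\Bigl\|\sum_{i\in I}R_iz_i\Bigr\|^2\leq T^2k^{\frac2p-1}\sum_{i\in I}\|z_i\|^2\,\E R_i^2.
\end{equation}
We also use the symmetrization inequality: if $F$ is convex and the $\zeta_l$ are independent finitely valued random vectors, then
\begin{equation}\label{eq:sym}
\E F\Bigl(\sum_l(\zeta_l-\E\zeta_l)\Bigr)\leq\E F\Bigl(2\sum_l\epsilon_l\zeta_l\Bigr).
\end{equation}

\begin{lemma}\label{l:embed}
Let $X$ be infinite-dimensional and $d,M\in\N$. Put $W=\ell_{p_*'}^M$ if $p_*>1$, and $W=\ell_1^M$ if $p_*=1$. There is a linear map $Q\colon W\times\ell_2^d\to X$ such that
\[
\max\{\|v\|,\|w\|_2\}\leq\|Q(v,w)\|\leq10\max\{\|v\|,\|w\|_2\}.
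\]
\end{lemma}

\begin{proof}
We combine classical results, for which see \cite{DJT}. The Maurey--Pisier theorem \cite{MP} states that $X$ contains $2$-isomorphic copies of $\ell_q^M$ when $q$ is the supremum of its types or the infimum of its cotypes. Moreover, $X$ has a type greater than $1$ if and only if $X^*$ has. In that case $X$ is $K$-convex \cite{P82}, so the infimum of its cotypes is $p_*'$. Thus in both cases there is $Q_1\colon W\to X$ with $\|v\|\leq\|Q_1v\|\leq2\|v\|$.

Intersecting the kernels of finitely many functionals, we find a finite-codimensional subspace $Y$ with $\|x+y\|\geq\|x\|/2$ for $x\in Q_1W$ and $y\in Y$. Then also $\|x+y\|\geq\|y\|/3$. Dvoretzky's theorem gives $Q_2\colon\ell_2^d\to Y$ with $\|w\|_2\leq\|Q_2w\|\leq2\|w\|_2$. Take $Q(v,w)=2Q_1v+3Q_2w$.
\end{proof}

\begin{definition}
A \emph{modulus} is a continuous function $\delta\colon[0,\infty)\to[0,\infty)$ such that $\delta(r)/r^2$ is positive and nondecreasing for $r>0$. We denote by $\eta$ the inverse of $r\mapsto\delta(r)/r$, with $\eta(0)=0$, and put $\Psi(\alpha)=\alpha\eta(\alpha)=\delta(\eta(\alpha))$. For $n,m\in\N$ we set
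\[
A_p(n,m)=\min_{k\in[1,m]}\frac mk\,\Psi\Bigl(\frac{k^{1/p}}{\sqrt{mn}}\Bigr),\qquad
\rho_p(n,m)=\delta^{-1}\bigl(A_p(n,m)\bigr).
\]
\end{definition}

The monotonicity of $\delta(r)/r^2$ is the usual property of moduli of convexity; see the proof of \cite[Lemma~4.3]{DMMS}. For $\lambda\geq1$ it gives
\begin{equation}\label{eq:scale}
\begin{aligned}
\delta(r/\lambda)&\leq\delta(r)/\lambda^2, &\qquad \delta^{-1}(\lambda^2\alpha)&\leq\lambda\,\delta^{-1}(\alpha),\\
\eta(\lambda\alpha)&\leq\lambda\,\eta(\alpha), & \Psi(\lambda\alpha)&\leq\lambda^2\Psi(\alpha).
\end{aligned}
\end{equation}

\begin{lemma}\label{l:mod}
Let $\delta$ be a modulus and $n,m,d\in\N$.
\begin{enumerate}[(i)]
\item Let $k\in[1,m]$. If $\xi_1,\dots,\xi_J$ are random vectors with $J\leq c_1m/k$ and $\sum_j\E\|\xi_j\|^2\leq c_2k^{\frac2p-1}/n$, then
\[
\sum_j\E\Psi(\|\xi_j\|)\leq(c_1+c_2)\frac mk\,\Psi\Bigl(\frac{k^{1/p}}{\sqrt{mn}}\Bigr).
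\]
\item If $R\geq0$ is a random variable and $\E\delta(R)\leq cA_p(n,m)$, then $\E R\leq\sqrt{1+c}\,\rho_p(n,m)$.
\item If $m\leq3d$, then $\rho_p(n,m)\leq3\rho_p(n,d)$.
\item If $p\leq p_*$, then $\rho_p(n,m)\leq m^{\frac1p-\frac1{p_*}}\rho_{p_*}(n,m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Everything follows from \eqref{eq:scale}. For (i), sum the inequalities $\Psi(\|\xi_j\|)\leq(1+\|\xi_j\|^2/\alpha^2)\Psi(\alpha)$ with $\alpha=k^{1/p}/\sqrt{mn}$. For (ii), use $R^2/\rho^2\leq1+\delta(R)/\delta(\rho)$ with $\rho=\rho_p(n,m)$. For (iii), given $k\in[1,d]$, put $k_0=\min\{k,m\}$. Then $m/k_0\leq3d/k$ and $k_0^{1/p}/\sqrt{mn}\leq\sqrt3\,k^{1/p}/\sqrt{dn}$, so $A_p(n,m)\leq9A_p(n,d)$. For (iv), note that $k^{1/p}\leq m^{1/p-1/p_*}k^{1/p_*}$.
\end{proof}

\subsection{The multiobjective problem and its random approximation}

Let $N\geq2$, let $\Sigma_N$ be the set of probability vectors in $\R^N$, and write $u_t=\sum_it_if_i$ for $t\in\Sigma_N$. Repetitions among the $f_i$ are allowed.

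\begin{definition}
A family $f_1,\dots,f_N$ of continuous convex functions on $X$ is \emph{admissible} if each $u_t$ has a unique minimum point $\phi(t)$. We put $\M=\phi(\Sigma_N)$ and denote by $\M_1$ the closed convex hull of $\M$.
\end{definition}

By linear scalarization \cite[Section~2.2]{DMMS}, every Pareto optimum point belongs to $\M$. The converse follows from the uniqueness of $\phi(t)$.

We recall two notions from \cite{DMMS}. A \emph{U-function} is a continuous, strictly convex, coercive function on a reflexive space that is bounded on bounded sets. A continuous convex function $f$ has the \emph{small diameter property} (SDP) if, for all $x\in X$ and $x^*\in\partial f(x)$, every minimizing sequence of $f-x^*$ converges in norm. Finite families of U-functions are admissible, and $\phi$ is continuous if they all have the SDP \cite[Theorem~3.5]{DMMS}.

Given $t\in\Sigma_N$ and $n\in\N$, let $Z_1,\dots,Z_n$ be independent indices with $\PP(Z_l=i)=t_i$, and put $\hat t_i=\frac1n|\{l\colon Z_l=i\}|$. Thus $\phi(\hat t)$ is the minimum point of $\frac1n\sum_lf_{Z_l}$.

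\section{Dependence of the argmin map on the weights}\label{s:argmin}

In this section we compare the minimum points of two convex combinations. For an admissible family and $s,t\in\Sigma_N$, put
\[
B(s,t)=u_s(\phi(t))-u_s(\phi(s)).
\]

\begin{definition}
Let $\delta$ be a modulus. An admissible family is a \emph{$\delta$-family} if each $f_i$ is $1$-Lipschitz on $\M_1$ and
\begin{equation}\label{eq:growth}
B(s,t)\geq\delta(\|\phi(s)-\phi(t)\|),\qquad s,t\in\Sigma_N.
\end{equation}
It is a \emph{uniformly convex $\delta$-family} if, in addition, each $f_i$ satisfies
\begin{equation}\label{eq:uc}
f_i\Bigl(\frac{x+y}2\Bigr)\leq\frac{f_i(x)+f_i(y)}2-\delta(\|x-y\|),\qquad x,y\in\M_1.
\end{equation}
\end{definition}

Inequality \eqref{eq:uc} is the one behind \eqref{eq:old}, and it implies \eqref{eq:growth}. Condition \eqref{eq:growth} only asks that the low sublevel sets of each $u_s$ meet $\M$ in sets of small diameter. A Lipschitz constant $L$ is handled by dividing the functions and $\delta$ by $L$, which does not change $\phi$.

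The next lemma replaces differentiability.

\begin{lemma}\label{l:step}
Let $f_1,\dots,f_N$ be a $\delta$-family, $t\in\Sigma_N$ and $x=\phi(t)$. There are $g_i=g_i^t\in X^*$ such that $\sum_it_ig_i=0$ and, for all $i,j$,
\[
\|g_i\|\leq2,\qquad\|g_i-g_j\|\leq2,\qquad f_i(y)\geq f_i(x)+g_i(y-x)\quad(y\in\M_1).
\]
Moreover, if $s\in\Sigma_N$ and $\xi=\sum_is_ig_i$, then
\[
\|\phi(s)-\phi(t)\|\leq\eta(\|\xi\|),\qquad B(s,t)\leq\Psi(\|\xi\|).
\]
\end{lemma}

\begin{proof}
The function $\tilde f_i(z)=\inf_{y\in\M_1}(f_i(y)+\|z-y\|)$ is convex and $1$-Lipschitz on $X$, and it agrees with $f_i$ on $\M_1$. The point $x$ minimizes $\sum_it_i\tilde f_i$ over $\M_1$. By the sum rule for subdifferentials there are $h_i\in\partial\tilde f_i(x)$ such that $h=\sum_it_ih_i$ satisfies $h(y-x)\geq0$ on $\M_1$. Since $\|h_i\|\leq1$, the functionals $g_i=h_i-h$ have the required properties.

Let $r=\|\phi(s)-x\|$. Then $\delta(r)\leq B(s,t)\leq\xi(x-\phi(s))\leq\|\xi\|r$. Hence $r\leq\eta(\|\xi\|)$, and so $B(s,t)\leq\Psi(\|\xi\|)$.
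\end{proof}

\begin{proposition}\label{p:cont}
For an admissible family, $\phi$ is continuous if and only if some positive multiple of the family is a $\delta$-family for some modulus $\delta$.
\end{proposition}

\begin{proof}
For a $\delta$-family, Lemma~\ref{l:step} gives $\|\phi(s)-\phi(t)\|\leq\eta(2\|s-t\|_1)$.

Conversely, let $\phi$ be continuous. Then $\M$ and $\M_1$ are compact. Continuous convex functions are locally Lipschitz, so after rescaling the $f_i$ are $1$-Lipschitz on $\M_1$. For $r>0$ put
\[
\delta_0(r)=\inf\bigl(\{1\}\cup\{B(s,t)\colon\|\phi(s)-\phi(t)\|\geq r\}\bigr).
\]
This function is nondecreasing, and it is positive by compactness and the uniqueness of minimum points. Fix $R>\diam(\M)$. Then $\delta(r)=r^2R^{-3}\int_0^r\delta_0$ is a modulus and $\delta\leq\delta_0$ on $(0,R]$, which gives \eqref{eq:growth}.
\end{proof}

We now construct families for which $\phi$ varies as fast as possible. They are modelled on a norm that is the maximum of two norms, as in Rosenthal's spaces \cite{R}. The first makes the functions Lipschitz, and the second, a Euclidean one, separates their minimum points. Convexity is supplied by the entropy, through the computation underlying Pinsker's inequality.

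Let $\theta\colon\R\to(-1,1)$ be the inverse of $b\mapsto b+\artanh b$. It is odd and increasing, and $\theta(1/2)>1/5$.

\begin{example}\label{e:extremal}
Let $X$ be infinite-dimensional, $\delta$ a modulus, and $n,d\in\N$. Put $\beta=1/\sqrt{dn}$ and $\rho=\rho_{p_*}(n,d)$. There is a uniformly convex $\delta$-family of $2d$ functions $f_{i,\pm}$, $i=1,\dots,d$, with the following properties.
\begin{enumerate}[(1)]
\item If $b(t)\in\R^d$ is defined by $b_i(t)=\theta\bigl((t_{i,+}-t_{i,-})/\beta\bigr)$, then
\[
\|\phi(s)-\phi(t)\|\geq\frac{\rho}{2400\sqrt d}\,\|b(s)-b(t)\|_2,\qquad s,t\in\Sigma_{2d}.
\]
\item If $p_*>1$, then $\M$ lies in a $d$-dimensional subspace.
\item If $X$ is reflexive, the $f_{i,\pm}$ are G\^ateaux differentiable U-functions with the SDP.
\end{enumerate}
\end{example}

\begin{proof}
Write $p=p_*$.

\emph{Step 1: a finite-dimensional model.} We define a normed space $(E,|\cdot|)$, a map $c=(c_1,\dots,c_d)\colon E\to\R^d$ whose components are linear functionals of norm at most $1$, a compact convex set $K\subset E$, and a strictly convex superlinear $C^2$ function $H_0$ on $E$, such that:
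\begin{enumerate}[(a)]
\item on $K$ we have $\|c\|_\infty\leq1$, $\beta\|c\|_1\leq1$ and $\beta\|H_0'\|\leq1$;
\item if $b\in(-1,1)^d$ and $\beta\sum_i\artanh|b_i|\leq1$, there is $v_b\in K$ with $c(v_b)=b$ and $H_0'(v_b)=\sum_i(\artanh b_i)c_i$.
\end{enumerate}
Let $\chi(\alpha)=\alpha\log\alpha$ for $\alpha\geq\alpha_0$, continued to the left by its second-order Taylor polynomial at $\alpha_0$. In each case below the arguments of $\chi$ are bounded away from $0$ on $K$, and we take $\alpha_0>0$ smaller than their minimum.

If $p>1$, let $E=\ell_{p'}^d$ and $c(v)=v$, and put
\begin{gather*}
K=\Bigl\{v\in(-1,1)^d\colon\beta\sum_i\artanh|v_i|\leq1\Bigr\},\\
H_0(v)=\sum_i\Bigl[\chi\Bigl(\frac{1+v_i}2\Bigr)+\chi\Bigl(\frac{1-v_i}2\Bigr)\Bigr].
\end{gather*}
On $K$ the partial derivatives of $H_0$ are $\artanh v_i$. Since $|v_i|\leq\artanh|v_i|$, both (a) and (b) hold.

If $p=1$, let $\Omega=\{-1,1\}^d$ and $E=\{v\in\ell_1(\Omega)\colon\sum_\omega v_\omega=0\}$. Put $\mu_v(\omega)=2^{-d}+v_\omega$ and
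\begin{gather*}
c_i(v)=\sum_\omega\omega_iv_\omega,\qquad H_0(v)=\sum_\omega\chi(\mu_v(\omega)),\\
K=\bigl\{v\in E\colon\beta\|c(v)\|_1\leq1,\ \max\mu_v\leq e^{2/\beta}\min\mu_v\bigr\}.
\end{gather*}
For $v\in K$, $\mu_v$ is a strictly positive probability on $\Omega$ with mean $c(v)$, and $H_0'(v)w=\sum_\omega w_\omega\log\mu_v(\omega)$ for $w\in E$. The oscillation of $\log\mu_v$ is at most $2/\beta$, which gives (a). For (b), let $\mu_{v_b}$ be the product probability with mean $b$; its logarithm is $\sum_i\omega_i\artanh b_i$ plus a constant. In this case we also have, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:pinsker}
H_0''(v)(w,w)=\sum_\omega\frac{w_\omega^2}{\mu_v(\omega)}\geq|w|^2,\qquad v\in K,\ w\in E.
\end{equation}

In both cases put $H=H_0+\frac12\|c\|_2^2$. By (a), $\beta H$ is $2$-Lipschitz on $K$.

\emph{Step 2: the functions.} Put $A=A_p(n,d)=\delta(\rho)$ and $a=A/(\beta d)$. By Lemma~\ref{l:embed}, the map $Sv=\frac1{2400}Q(av,\rho c(v)/\sqrt d)$ from $E$ to $X$ satisfies
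\begin{equation}\label{eq:S}
\frac{[v]}{2400}\leq\|Sv\|\leq\frac{[v]}{240},\qquad\text{where }[v]=\max\Bigl\{a|v|,\frac{\rho\|c(v)\|_2}{\sqrt d}\Bigr\}.
\end{equation}
Let $P\colon X\to E$ be a bounded linear left inverse of $S$, let $\|\cdot\|_0$ be an equivalent norm on $X$, and define
\[
f_{i,\pm}(x)=\frac a{7200}\bigl(\beta H(Px)\mp c_i(Px)\bigr)+\|x-SPx\|_0^2.
\]
Given $t\in\Sigma_{2d}$, let $z_i=t_{i,+}-t_{i,-}$ and $b=b(t)$. Then $\beta(b_i+\artanh b_i)=z_i$ and $\|z\|_1\leq1$. So (b) applies, and $\beta H'(v_b)=\sum_iz_ic_i$. It follows that $Sv_b$ is the unique minimum point of $u_t$. Hence the family is admissible, $\M_1\subset SK$, and (1) and (2) hold. The function $f_{i,\pm}\circ S$ is $(a/2400)$-Lipschitz on $K$, so $f_{i,\pm}$ is $1$-Lipschitz on $SK$ by \eqref{eq:S}.

\emph{Step 3: the modulus.} We claim that
\begin{equation}\label{eq:allk}
\delta\bigl(a\min\{k^{1/2},k^{1-1/p}\}\bigr)\leq Ak/d,\qquad0\leq k\leq d.
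\end{equation}
If $k\geq1$, put $\alpha=\beta k^{1/p}$ and $r=ak^{1-1/p}$. The definition of $A$ gives $\alpha r=Ak/d\leq\alpha\eta(\alpha)$. Thus $r\leq\eta(\alpha)$, that is, $\delta(r)\leq\alpha r=Ak/d$. If $k\leq1$, then $\delta(a\sqrt k)\leq k\delta(a)\leq Ak/d$. The claim is proved.

Let $v,\tilde v\in K$, $w=v-\tilde v$, and $\Delta=\frac12(H(v)+H(\tilde v))-H(\frac{v+\tilde v}2)$. The quadratic part of $H$ gives $\Delta\geq\|c(w)\|_2^2/8$. Since $\|c(w)\|_\infty\leq2$, \eqref{eq:scale} yields
\[
\delta\Bigl(\frac{\rho\|c(w)\|_2}{2\sqrt d}\Bigr)\leq\frac{A\|c(w)\|_2^2}{4d}\leq\frac{2A\Delta}d.
\]
Now put $k=\|w\|_2^2/4$ if $p>1$, and $k=|w|^2/4$ if $p=1$. In both cases
\[
k\leq d,\qquad k\leq2\Delta,\qquad|w|/2\leq\min\{k^{1/2},k^{1-1/p}\}.
\]
For $p>1$ this follows from $p'\geq2$ and $\|w/2\|_\infty\leq1$. For $p=1$ it follows from $|w|\leq2$ and \eqref{eq:pinsker}. So \eqref{eq:allk} gives $\delta(a|w|/2)\leq2A\Delta/d$. Combining the two estimates with \eqref{eq:S}, we get
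\[
\delta(\|Sw\|)\leq\frac{\delta([w]/2)}{120^2}\leq\frac{2A\Delta}{14400\,d}=\frac{a\beta\Delta}{7200}.
\]
This is \eqref{eq:uc} at the points $Sv$ and $S\tilde v$.

\emph{Step 4: regularity.} If $X$ is reflexive, we can take $\|\cdot\|_0$ to be G\^ateaux smooth and locally uniformly rotund \cite[Chapter~VII]{DGZ}. Then each $f=f_{i,\pm}$ is a G\^ateaux differentiable U-function. Suppose that $\frac12(f(x)+f(x_j))-f(\frac{x+x_j}2)\to0$. Then $Px_j\to Px$, because $H$ is strictly convex and $E$ is finite-dimensional. Also $x_j-SPx_j\to x-SPx$, by local uniform rotundity. Hence $x_j\to x$. So $f$ is uniformly convex at every point, which implies the SDP \cite[Remark~2.6]{DMMS}.
\end{proof}

\section{Optimal approximation of Pareto optimum points}\label{s:approx}

We turn to the approximation problem, beginning with the result that we shall improve.

\begin{theorem}[{\cite[Theorem~4.4]{DMMS}}]\label{t:DMMS}
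Let $f_1,\dots,f_N$ be G\^ateaux differentiable U-functions with the SDP on a uniformly convex Banach space. Then $\sup_{t\in\Sigma_N}\E\|\phi(\hat t)-\phi(t)\|\to0$ as $n\to\infty$.
\end{theorem}

Its proof gives the bound \eqref{eq:old}. By Proposition~\ref{p:cont}, every family covered by Theorem~\ref{t:DMMS} is a $\delta$-family after rescaling. Our main result is the following.

\begin{theorem}\label{t:main}
Let $X$ be a Banach space, $\delta$ a modulus, $n\geq1$, $N\geq2$, and $m=\min\{n,N\}$.
\begin{enumerate}[(i)]
\item Suppose that $X^*$ has type $p\in[1,2]$ with constant $T$. For every $\delta$-family of $N$ functions and every $t\in\Sigma_N$,
\[
\E\|\phi(\hat t)-\phi(t)\|\leq5T\rho_p(n,m).
\]
Moreover, for $r\geq7T\rho_p(n,m)$,
\[
\PP\bigl(\|\phi(\hat t)-\phi(t)\|\geq r\bigr)\leq\exp\Bigl(-\frac{n\,\delta(r)^2}{8r^2}\Bigr).
\]
\item Suppose that $X$ is infinite-dimensional. There is a uniformly convex $\delta$-family of $N$ functions such that, for every map $\Theta\colon\{1,\dots,N\}^n\to X$,
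\[
\sup_{t\in\Sigma_N}\E\|\Theta(Z_1,\dots,Z_n)-\phi(t)\|\geq10^{-6}\rho_{p_*}(n,m).
\]
If $N\geq4n$, some Pareto optimum point of this family has distance at least $10^{-6}\rho_{p_*}(n,m)$ from every Pareto optimum point of every subfamily of $n$ functions. If $X$ is reflexive, the family consists of G\^ateaux differentiable U-functions with the SDP.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r:sharp}
Let $\mathcal E(n,N)$ be the supremum of $\E\|\phi(\hat t)-\phi(t)\|$ over all $\delta$-families of $N$ functions on an infinite-dimensional space $X$ and all $t$. If $X^*$ has type $p_*$ with constant $T$, then
\[
10^{-6}\rho_{p_*}(n,m)\leq\mathcal E(n,N)\leq5T\rho_{p_*}(n,m)
\]
for all $\delta$, $n$ and $N$. This covers $L_q$ for $1<q<\infty$, where $p_*=\min\{2,q'\}$, and every space with $p_*=1$, such as $L_1$, $L_\infty$ and $c_0$. If the supremum $p_*$ is not attained, we do not obtain the exact order. By Lemma~\ref{l:mod}(iv), the two bounds then differ by a factor at most $C(X,\epsilon)m^\epsilon$ for every $\epsilon>0$.

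The choices $k=m$ and $k=1$, together with \eqref{eq:scale}, give two simple bounds that do not depend on $N$:
\begin{equation}\label{eq:ends}
\rho_p(n,m)\leq\eta\bigl(n^{\frac{1-p}p}\bigr),\qquad\rho_p(n,m)\leq\delta^{-1}\bigl(\eta(1/n)\bigr).
\end{equation}
The first already removes one term of \eqref{eq:old} and doubles the exponent in the other.
\end{remark}

For the upper bound we move from $t$ to $\hat t$ in several steps and apply Lemma~\ref{l:step} at each of them. The idea of summing a smoothness estimate along a martingale is familiar from Pisier's work \cite{P75}. Here the martingale lives in the simplex, and the functionals are chosen anew at every step.

\begin{lemma}\label{l:mart}
In the setting of Theorem~\ref{t:main}(i), let $k\in[1,m]$. There is a $\Sigma_N$-valued martingale $t=t^0,t^1,\dots,t^J=\hat t$, with $J\leq3m/k$, such that the vectors $\xi_j=\sum_it_i^j\,g_i^{t^{j-1}}$ satisfy
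\[
\sum_{j=1}^J\E\|\xi_j\|^2\leq\frac{16T^2k^{\frac2p-1}}n.
\]
\end{lemma}

\begin{proof}
Since $\lfloor k\rfloor\geq k/2$, we can split $\{1,\dots,m\}$ into $J\leq3m/k$ blocks $I_1,\dots,I_J$ of at most $k$ elements each. Write $I_{\leq j}=I_1\cup\dots\cup I_j$. We shall put $t^j=\E(\hat t\mid\G_j)$ for a suitable filtration. In step $j$ we write $g_i=g_i^{t^{j-1}}$. These functionals are $\G_{j-1}$-measurable, and
\[
n\xi_j=\sum_{l=1}^n\E(g_{Z_l}\mid\G_j),\qquad\E(\xi_j\mid\G_{j-1})=\sum_it_i^{j-1}g_i=0.
\]

Suppose first that $m=n$. Let $\G_j$ be generated by the $Z_l$ with $l\in I_{\leq j}$. Conditionally on $\G_{j-1}$, the vector $n\xi_j$ is the centred sum of the independent vectors $g_{Z_l}$, $l\in I_j$, which have norm at most $2$. By \eqref{eq:sym} and \eqref{eq:type},
\[
\E\|n\xi_j\|^2\leq16T^2k^{\frac2p-1}|I_j|,
\]
and we sum over $j$.

Suppose now that $m=N$. Let $\G_j$ be generated by the events $\{Z_l=i\}$ with $l\leq n$ and $i\in I_{\leq j}$. Conditionally on $\G_{j-1}$, the set $U=\{l\colon Z_l\notin I_{\leq j-1}\}$ is known and the variables $Z_l$, $l\in U$, are independent. Let $\bar g$ be the average of the $g_i$, $i\notin I_{\leq j}$, with weights proportional to $t_i$; if their total weight is $0$, let $\bar g=g_1$. For $l\in U$,
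\[
\E(g_{Z_l}\mid\G_j)=\bar g+\zeta_l,\qquad\text{where }\zeta_l=\mathbf 1_{\{Z_l\in I_j\}}(g_{Z_l}-\bar g).
\]
The terms with $l\notin U$ are $\G_{j-1}$-measurable. Hence $n\xi_j$ is the conditionally centred sum of the $\zeta_l$, $l\in U$. Now
\[
\sum_{l\in U}\epsilon_l\zeta_l=\sum_{i\in I_j}R_i(g_i-\bar g),\qquad\text{where }R_i=\sum_{l\colon Z_l=i}\epsilon_l.
\]
Given $Z_1,\dots,Z_n$, the $R_i$ are independent and symmetric, with second moments $n\hat t_i$. Since $\|g_i-\bar g\|\leq2$, \eqref{eq:sym} and \eqref{eq:type} give
\[
\E\|n\xi_j\|^2\leq16T^2k^{\frac2p-1}\,n\sum_{i\in I_j}t_i,
\]
and we again sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(i) Let $V(s)=\min u_s$, and take the martingale of Lemma~\ref{l:mart} for a value of $k$ attaining $A_p(n,m)$. As $u_s$ is linear in $s$, the conditional expectation of $u_{t^j}(\phi(t^{j-1}))$ given $\G_{j-1}$ is $V(t^{j-1})$. Hence
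\[
\E B(t^j,t^{j-1})=\E V(t^{j-1})-\E V(t^j).
\]
For the same reason $\E B(\hat t,t)=V(t)-\E V(\hat t)$. Lemmas~\ref{l:step}, \ref{l:mart} and \ref{l:mod}(i) now yield
\begin{equation}\label{eq:gap}
\E B(\hat t,t)=\sum_{j=1}^J\E B(t^j,t^{j-1})\leq\sum_{j=1}^J\E\Psi(\|\xi_j\|)\leq19T^2A_p(n,m).
\end{equation}
Let $x=\phi(t)$ and $R=\|\phi(\hat t)-x\|$. Since $\delta(R)\leq B(\hat t,t)$, Lemma~\ref{l:mod}(ii) gives $\E R\leq\sqrt{20}\,T\rho_p(n,m)$.

For the tail estimate, fix $r\geq7T\rho_p(n,m)$ and put
\[
Y=\sup\{u_{\hat t}(x)-u_{\hat t}(y)\colon y\in\M_1,\ \|y-x\|\leq r\}.
\]
We have $Y\leq B(\hat t,t)$ and $\delta(r)\geq49T^2A_p(n,m)$, so $\E Y\leq\delta(r)/2$ by \eqref{eq:gap}. If $R\geq r$, the point $y=x+\frac rR(\phi(\hat t)-x)$ and the convexity of $u_{\hat t}$ show that $Y\geq\frac rR\delta(R)\geq\delta(r)$. Changing one $Z_l$ changes $Y$ by at most $2r/n$. McDiarmid's inequality \cite{McD} therefore gives $\PP(Y\geq\E Y+\alpha)\leq\exp(-n\alpha^2/(2r^2))$, and we take $\alpha=\delta(r)/2$.

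(ii) Let $d=\min\{\lfloor N/2\rfloor,2n\}$. Take the family of Example~\ref{e:extremal} and repeat one function so as to have $N$ of them. Since $m\leq3d$, Lemma~\ref{l:mod}(iii) gives $\rho:=\rho_{p_*}(n,d)\geq\rho_{p_*}(n,m)/3$.

We use Assouad's hypercube argument (see \cite[Chapter~2]{Ts}). Let $\tau=\frac12\sqrt{d/n}<1$. For $\sigma\in\{-1,1\}^d$ put
\[
t^\sigma_{i,\pm}=\frac{1\pm\tau\sigma_i}{2d},
\]
with weight $0$ on the additional copies. Then $b(t^\sigma)=\theta(1/2)\sigma$. If $h(\sigma,\sigma')$ denotes the proportion of coordinates in which $\sigma$ and $\sigma'$ differ, property (1) of the example gives
\[
\|\phi(t^\sigma)-\phi(t^{\sigma'})\|\geq\frac\rho{6000}\sqrt{h(\sigma,\sigma')}\geq\frac\rho{6000}\,h(\sigma,\sigma').
\]
For each sample choose $\hat\sigma$ minimizing $\|\Theta-\phi(t^{\hat\sigma})\|$. By the triangle inequality, $\|\Theta-\phi(t^\sigma)\|\geq\rho\,h(\hat\sigma,\sigma)/12000$ for every $\sigma$.

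Let $\PP_\sigma$ be the law of the sample under $t^\sigma$. If $\sigma$ and $\sigma'$ differ only in coordinate $i$, then, summing over all samples,
\[
\sum\sqrt{\PP_\sigma\PP_{\sigma'}}=\Bigl(1-\frac{1-\sqrt{1-\tau^2}}d\Bigr)^n\geq\Bigl(1-\frac1{4n}\Bigr)^n\geq\frac34.
\]
By the Cauchy--Schwarz inequality,
\[
\PP_\sigma(\hat\sigma_i\neq\sigma_i)+\PP_{\sigma'}(\hat\sigma_i\neq\sigma_i')\geq\sum\min\{\PP_\sigma,\PP_{\sigma'}\}\geq\frac12\Bigl(\frac34\Bigr)^2>\frac14.
\]
Averaging over $i$ and $\sigma$, we find $\sigma$ with $\E_\sigma h(\hat\sigma,\sigma)\geq1/8$. For $t=t^\sigma$ the mean error is thus at least $\rho/96000\geq10^{-6}\rho_{p_*}(n,m)$.

Finally, let $N\geq4n$, so that $d=2n$. A Pareto optimum point of $n$ of the functions has the form $\phi(s)$, where $s$ has at most $n$ nonzero coordinates. Then $b_i(s)=0$ for at least $d/2$ indices. So $\|\phi(s)-\phi(t^\sigma)\|\geq\rho/(12000\sqrt2)$ for any fixed $\sigma$, which completes the proof.
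\end{proof}

For uniformly convex families, the dimension of $\M_1$ plays the same role as the number of functions.

\begin{theorem}\label{t:dim}
Suppose that $X^*$ has type $p\in[1,2]$ with constant $T$. Consider a uniformly convex $\delta$-family of $N$ functions for which $\M$ lies in an affine subspace of dimension $d\geq1$. Then, for all $n$ and $t$,
\[
\E\|\phi(\hat t)-\phi(t)\|\leq33T\rho_p\bigl(n,\min\{n,N,d\}\bigr).
\]
\end{theorem}

If $X$ is infinite-dimensional and $p=p_*>1$, this is again optimal up to constants, by Example~\ref{e:extremal}(2) and the preceding proof with $\min\{n,\lfloor N/2\rfloor,d\}$ pairs of functions.

We need a sparsification result based on the method of \cite{BSS}. After a linear change of coordinates, it is the case of \cite[Lemma~3.6]{BDM} with $4d$ selected vectors and equal costs; for $M\leq4d$ it is trivial.

\begin{lemma}[\cite{BDM}]\label{l:sparse}
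Let $z_1,\dots,z_M$ be linear functionals on a $d$-dimensional space. There are $\pi_1,\dots,\pi_M\geq0$, at most $4d$ of them nonzero, such that $\sum_l\pi_l\leq M$ and $\sum_lz_l(y)^2\leq4\sum_l\pi_lz_l(y)^2$ for every $y$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:dim}]
By Theorem~\ref{t:main} we may assume that $d<\min\{n,N\}$; in particular $n\geq2$. Let $x=\phi(t)$ and $g_i=g_i^t$. As in \cite{CLY}, we separate the linear part of $f_i$ from the remainder $D_i(y)=f_i(y)-f_i(x)-g_i(y-x)$, which is nonnegative on $\M_1$. For $s\in\Sigma_N$ and $z\in X^*$ put
\[
F_s(z)=\sup_{y\in\M_1}\Bigl(z(y-x)-\sum_is_iD_i(y)\Bigr).
\]
The function $F_s$ is convex, Lipschitz and nonnegative, and $F_s(0)=0$. Hence it is nondecreasing along rays from $0$. It depends only on the restriction of $z$ to the span $X_0$ of $\M_1-x$, and $\dim X_0\leq d$.

Applying \eqref{eq:uc} to the two points in the suprema defining $F_s(z\pm\xi)$, we get
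\[
\frac{F_s(z+\xi)+F_s(z-\xi)}2\leq F_s(z)+\sup_{r\geq0}\bigl(\|\xi\|r-\delta(r)\bigr)\leq F_s(z)+\Psi(\|\xi\|).
\]
The last step holds because only $r\leq\eta(\|\xi\|)$ matters. By induction, for independent symmetric random vectors $\xi_j$,
\begin{equation}\label{eq:smooth}
\E F_s\Bigl(\sum_j\xi_j\Bigr)\leq\sum_j\E\Psi(\|\xi_j\|).
\end{equation}

Split the sample into the first $\lfloor n/2\rfloor=\lambda n$ draws and the remaining ones, so that $\lambda\in[1/3,1/2]$. Let $t'$ and $t''$ be the frequency vectors of the two parts, and let $z'$ and $z''$ be the sums of $-g_{Z_l}/n$ over them. We pair the linear part of each half with the remainders of the other:
\begin{align*}
B(\hat t,t)&=\sup_{y\in\M_1}\Bigl((z'+z'')(y-x)-\sum_i\bigl(\lambda t_i'+(1-\lambda)t_i''\bigr)D_i(y)\Bigr)\\
&\leq(1-\lambda)F_{t''}(3z')+\lambda F_{t'}(3z'').
\end{align*}
The halves are independent, so it suffices to estimate $\E F_s(3z')$ for fixed $s$; the argument for $z''$ is identical.

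Let the $\gamma_l$ be independent standard Gaussian variables, with $l$ running over the first half. We have $\E g_{Z_l}=0$ and $\E|\gamma_l|\geq3/4$. Thus \eqref{eq:sym} and Jensen's inequality give
\[
\E F_s(3z')\leq\E F_s\Bigl(\frac6n\sum_l\epsilon_lg_{Z_l}\Bigr)\leq\E F_s\Bigl(\frac8n\sum_l\gamma_lg_{Z_l}\Bigr).
\]
Fix the $Z_l$ and apply Lemma~\ref{l:sparse} to the restrictions of the $g_{Z_l}$ to $X_0$. On $X_0$, the covariance of $\Gamma=\frac{16}n\sum_l\sqrt{\pi_l}\,\gamma_lg_{Z_l}$ dominates that of $\frac8n\sum_l\gamma_lg_{Z_l}$. So, on $X_0$, the former vector is distributed as the latter plus an independent centred Gaussian vector. By Jensen's inequality it remains to estimate $\E F_s(\Gamma)$.

Let $k$ attain $A_p(n,d)$. Group the at most $4d$ nonzero terms of $\Gamma$ into $J\leq9d/k$ sums $\xi_j$ of at most $k$ terms each. By \eqref{eq:type}, $\sum_j\E\|\xi_j\|^2\leq1024\,T^2k^{\frac2p-1}/n$. Then \eqref{eq:smooth} and Lemma~\ref{l:mod}(i) give $\E F_s(\Gamma)\leq1033\,T^2A_p(n,d)$. The same bound follows for $\E B(\hat t,t)$, and we conclude by \eqref{eq:growth} and Lemma~\ref{l:mod}(ii).
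\end{proof}

We finish with some consequences of Theorem~\ref{t:main}. The first shows that its hypothesis cannot be weakened. Its qualitative part is a form of Bernstein's approximation theorem.

\begin{corollary}
For an admissible family on any Banach space, the following are equivalent:
\begin{enumerate}[(i)]
\item $\sup_t\E\|\phi(\hat t)-\phi(t)\|\to0$ as $n\to\infty$;
\item $\phi$ is continuous;
\item some positive multiple of the family is a $\delta$-family for some modulus $\delta$.
\end{enumerate}
In this case the supremum in (i) is at most $5\,\delta^{-1}(\eta(1/n))$, whatever $X$ and $N$ are.
\end{corollary}

\begin{proof}
Under (i), $\phi$ is the uniform limit of the polynomials $t\mapsto\E\phi(\hat t)$, so (ii) holds. Proposition~\ref{p:cont} leads from (ii) to (iii). Under (iii), apply Theorem~\ref{t:main} with $p=T=1$ and use \eqref{eq:ends}.
\end{proof}

\begin{corollary}\label{c:power}
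Let $X$ be infinite-dimensional, $\delta(r)=r^q$ with $q\geq2$, and $\nu=\min\{q,p_*'\}$. The supremum of the exponents $\gamma$ for which $\sup_N\mathcal E(n,N)=O(n^{-\gamma})$ is
\[
\frac1{\nu(q-1)}.
\]
If $X^*$ has type $p_*$, or if $q\leq p_*'$, then, with constants depending only on $X$,
\[
\mathcal E(n,N)\asymp\left(\frac{\min\{n,N\}^{\frac12-\frac1\nu}}{\sqrt n}\right)^{\frac1{q-1}}.
\]
\end{corollary}

\begin{proof}
Here $\Psi(\alpha)=\alpha^{q'}$. The minimum defining $A_p(n,m)$ is attained at $k=1$ if $q\leq p'$, and at $k=m$ otherwise. Thus $\rho_{p_*}(n,m)$ is the displayed expression, and it equals $\rho_1(n,m)$ when $q\leq p_*'$. Now apply Theorem~\ref{t:main} and Remark~\ref{r:sharp}.
\end{proof}

For other moduli, the intermediate block sizes are needed.

\begin{example}\label{e:blocks}
Let $X=\ell_3$, so that $p_*=3/2$ is attained. Given $n=N$, let $\delta(r)=\min\{nr^4,r^2\}$. Then $\eta(\alpha)=\max\{(\alpha/n)^{1/3},\alpha\}$ and
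\[
\frac nk\,\Psi\Bigl(\frac{k^{2/3}}n\Bigr)=\max\bigl\{k^{-1/9}n^{-2/3},\,k^{1/3}n^{-1}\bigr\}.
\]
This equals $n^{-2/3}$ for $k=1$ and for $k=n$, while its minimum is $n^{-3/4}$, attained at $k=n^{3/4}$. Both bounds in \eqref{eq:ends} are therefore equal to $n^{-1/3}$, whereas $\mathcal E(n,n)\asymp n^{-3/8}$.
\end{example}

\begin{remark}
Although the convergence in Theorem~\ref{t:DMMS} extends to every Banach space, the form \eqref{eq:old} of its estimate does not. Let $X$ be infinite-dimensional and $\delta(r)=r^2e^{-1/r}$. Both $\eta(\alpha)$ and $\delta^{-1}(\alpha)$ are asymptotic to $1/\log(1/\alpha)$ as $\alpha\to0$. We have $\rho_p(n,n)\geq\eta(1/n)$ for every $p$, and $A_1(n,n)=\eta(1/n)$. Hence Theorem~\ref{t:main} and \eqref{eq:ends} give, for large $n$,
\[
\sup_N\mathcal E(n,N)\asymp
\begin{cases}
1/\log n&\text{if }p_*>1,\\
1/\log\log n&\text{if }p_*=1.
\end{cases}
\]
Consequently, an estimate of the form $Cn^{-\gamma}+C\eta(Cn^{-\gamma})$, with $C,\gamma>0$ independent of $N$, is available for every modulus exactly when $X^*$ has a type greater than $1$. In the reflexive space $(\sum_j\ell_1^j)_{\ell_2}$ it fails even for G\^ateaux differentiable U-functions with the SDP.
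\end{remark}

\end{document}
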